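# Lyusternik–Graves theorem for compact non-convex bunches of operators: finite defect and an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a mapping from a closed convex subset of a Banach space into another Banach space whose strict pre-derivative at a reference point is generated by a norm compact bunch of linear operators. The bunch need not be convex. First, we prove that, modulo one finite-dimensional subspace, the mapping is almost affine on all small homothetic copies of the set near this point. Hence, if the operators are uniformly open on the set, the mapping is open with a linear rate modulo a finite-dimensional subspace. This subspace cannot be omitted, and its dimension is bounded through covering numbers of the bunch. Second, every sequence of blow-ups of the mapping has a subsequence converging to a compact perturbation of a linear operator. Surjectivity of these limits is necessary and sufficient for linear openness along the constraint set, which at interior points is the usual linear openness. Third, at interior points we prove invariance of domain for bunches of Fredholm operators of index zero.

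**Keywords** Open mapping · Graves theorem · Strict pre-derivative · Convex constraints · Invariance of domain

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 47J07 · 47H11

By the theorem of Lyusternik and Graves [10], a mapping which is close enough to a surjective linear operator is open with a linear rate; see [8] for its role in variational analysis. We ask what remains of this theorem when the single operator is replaced by a compact set of operators which is not convex.

Throughout, $X$ and $Y$ are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $B(x,t)$ is a closed ball. A *bunch* is a non-empty bounded subset $\mathcal T$ of $\mathcal L(X,Y)$, and $\mathcal Th:=\{Th: T\in\mathcal T\}$. Compactness of a bunch refers to the operator norm, and its $\varepsilon$-nets are taken inside it. The letter $K$ always denotes a non-empty closed convex subset of $X$ of diameter at most $1$; for local questions this bound is only a normalization. We put
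$$K(x,t)=(1-t)x+tK\quad\text{for}\quad x\in K,\ t\in(0,1].$$

A mapping $\Psi:X\rightrightarrows Y$ is *open around* $(x_0,y_0)\in\operatorname{gph}\Psi$ *with the rate* $c>0$ if $\Psi(B(x,t))\supset B(y,ct)$ whenever $(x,y)\in\operatorname{gph}\Psi$ is close to $(x_0,y_0)$ and $t>0$ is small. We call $F:K\to Y$ *open along $K$ around* $x_0\in K$ if there are $c>0$ and $\rho\in(0,1]$ such that
$$F(K(x,t))\supset B(F(x),ct)\quad\text{whenever}\quad x\in K\cap B(x_0,\rho),\ t\in(0,\rho].$$
This implies openness around $x_0$ with a linear rate, and the two properties are equivalent if $x_0\in\operatorname{int}K$.

A bunch $\mathcal T$ *approximates $F$ on a set $U$ with the error* $\delta$ if for any $u,v\in U$ there is $T\in\mathcal T$ such that
$$\|F(u)-F(v)-T(u-v)\|\le\delta\|u-v\|.$$
If for each $\delta>0$ this holds on some neighborhood of $x_0$ in the domain of $F$, we call $\mathcal T$ a *strict pre-derivative* of $F$ at $x_0$, following Ioffe [11]. Then $F$ is Lipschitz near $x_0$.

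Open mapping theorems for convex bunches go back to Pourciau [16] in finite dimensions, to Fabian and Preiss [9] in reflexive spaces, and to Páles [14]. Cibulka and Fabian added a convex constraint. We shall need the following part of their result [6, Theorem 2].

**Theorem A** *Let $x_0\in K$, let $0\le\delta<r$, and let a compact convex bunch $\mathcal T$ approximate $F:K\to Y$ on $K$ with the error $\delta$. If $T(K-x_0)\supset rB_Y$ for each $T\in\mathcal T$, then $F(K)\supset B(F(x_0),c)$ for each $c\in(0,r-\delta)$.*

Convex bunches are also used in the later extensions to generalized equations [3, 5] and in recent applications [1]. Convexity is not needed for injectivity-type estimates [4, Theorem 3.1]. It is absent from the statement of [6, Corollary 1] as well, where openness is asserted whenever the measure of non-compactness of the bunch is less than its modulus of openness. That statement, however, is not correct.

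*Example 1* Let $X=\mathbb R^{d+1}$ and $Y=\mathbb R^d$ be Euclidean, and let $\mathcal T=\{T: TT^*=I\}$. This bunch is compact, and each of its members maps $B_X$ onto $B_Y$. Every $h\in X$ lies in the kernel of some $T\in\mathcal T$. Thus $\mathcal T$ approximates $F=0$ with the error $0$.

The proof of [6, Corollary 1] passes to convex combinations, which may fail to be surjective; Theorem A is not affected. We shall show that, for compact bunches, the failure seen in Example 1 is always confined to finitely many equations. The reason is a rigidity phenomenon: although the approximating operator is allowed to depend on the pair $u,v$, one operator serves for all pairs modulo a finite-dimensional subspace.

**Theorem 1** *Let $\mathcal T$ be a bunch, let $\varepsilon>0$, and put $M=\max\{\varepsilon,\operatorname{diam}\mathcal T\}$. Suppose that $\mathcal T$ has an $\varepsilon$-net with $N_1$ elements and a $\delta$-net $\mathcal S$ with $N_2$ elements, where*
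$$\delta=\frac{\varepsilon^2}{12MN_1^2}.$$
*Then, given $K$, there is a set $Z\subset Y$ of at most $N_1^2N_2^3$ points with the following property. If $\mathcal T$ approximates $f:K\to Y$ on $K$ with the error $\delta$, then there is $T\in\mathcal S$ such that for any $u,v\in K$ some $S\in\mathcal S$ satisfies*
$$\|f(u)-f(v)-S(u-v)\|\le2\varepsilon\quad\text{and}\quad(S-T)(K-K)\subset Z-Z+8\varepsilon B_Y.\tag{1}$$

Put $E=\operatorname{span}Z$. Suppose that $\mathcal T$ approximates $F$ with the error $\delta$ on a set $b+tK$, where $b\in X$ and $t>0$. Applying the theorem to $f(k)=F(b+tk)/t$, we find $T\in\mathcal S$ such that
$$\operatorname{dist}\big(F(u)-F(v)-T(u-v),\,E\big)\le10\,\varepsilon t\quad\text{whenever}\quad u,v\in b+tK.\tag{2}$$
The subspace $E$ does not depend on $F$, $b$, or $t$. The closest predecessor of Theorem 1 known to us is linear. By Larson [13], if a linear operator agrees at each vector with some member of a finite-dimensional space of operators, then it differs from one member by an operator of finite rank.

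Here is the resulting form of the Lyusternik–Graves theorem.

**Theorem 2** *Let $0<c<r$, and let $\mathcal T$, $\delta$, $N_1$, $N_2$ be as in Theorem 1 with $\varepsilon=(r-c)/20$. Each of the following assertions holds with a subspace $E\subset Y$, independent of $F$ and $\Phi$, such that $\dim E\le N_1^2N_2^3$.*

(a) *Let $\mathcal T$ approximate $F:K\to Y$ with the error $\delta$ on a neighborhood of $x_0$ in $K$, and let $T(K-x_0)\supset rB_Y$ for each $T\in\mathcal T$. Then*
$$F(K(x,t))+E\supset B(F(x),ct)$$
*whenever $x\in K$ is close to $x_0$ and $t>0$ is small.*

(b) *Let $\mathcal T$ approximate $F$ with the error $\delta$ on a neighborhood of $x_0$ in $X$. Let $\Phi:X\rightrightarrows Y$ have closed graph, let $z_0\in\Phi(x_0)$, and let $T+\Phi$ be open around $(x_0,Tx_0+z_0)$ with the rate $r$ for each $T\in\mathcal T$. Then*
$$(F+\Phi)(B(x,t))+E\supset B(F(x)+z,ct)$$
*whenever $(x,z)\in\operatorname{gph}\Phi$ is close to $(x_0,z_0)$ and $t>0$ is small.*

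For a compact strict pre-derivative, the assumptions on the nets and on the error hold for every $c<r$. The bound on $\dim E$ does not involve the dimensions of $X$ and $Y$, so it also has content for large finite systems. Regularity modulo a finite-dimensional subspace is the kind of hypothesis under which Ioffe [12] derived multiplier rules. Theorem 2 allows one to verify it operator by operator.

Next we determine when no subspace is needed. Fix $F:K\to Y$ and $x_0\in K$, and put $C=\bigcup_{\lambda>0}\lambda(K-x_0)$. Let $x_n\to x_0$ in $K$ and $t_n\to0+$. We call $f:C\to Y$ the *tangent mapping of $F$ along* $(x_n,t_n)$ if, for every $\lambda>0$,
$$\frac{F\big(x_n+\lambda t_n(k-x_n)\big)-F(x_n)}{t_n}\longrightarrow f\big(\lambda(k-x_0)\big)\quad\text{uniformly in }k\in K.\tag{3}$$
If $x_0\in\operatorname{int}K$ and $F$ is Lipschitz near $x_0$, this says that the quotients
$$h\mapsto\big(F(x_n+t_nh)-F(x_n)\big)/t_n\tag{4}$$
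converge to $f$ uniformly on bounded subsets of $X$. For $T\in\mathcal T$ we define its equivalence class
$$[T]=\{S\in\mathcal T:\ (S-T)(K)\text{ is relatively compact}\}.$$

**Theorem 3** *Let a compact bunch $\mathcal T$ be a strict pre-derivative of $F:K\to Y$ at $x_0\in K$.*

(i) *Every sequence $(x_n,t_n)$ as above has a subsequence along which a tangent mapping exists. For every tangent mapping $f$ we have $f(0)=0$, and there is $T\in\mathcal T$ such that*
$$f(u)-f(v)\in[T]\,(u-v)\quad\text{whenever}\quad u,v\in C.\tag{5}$$
*In particular, $f-T$ maps each set $\lambda(K-x_0)$ into a compact set.*

(ii) *$F$ is open along $K$ around $x_0$ if and only if every tangent mapping maps $C$ onto $Y$.*

For a strictly differentiable $F$, the condition in (ii) is Robinson's condition $F'(x_0)(C)=Y$. In general, (i) turns it into a question about compact perturbations of linear operators. Corollary 1 below answers it under conditions on the bunch alone. Corollary 2 shows that, at interior points, the compactness in (i) characterizes the class of mappings under study.

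Our last theorem requires no member of the bunch to be surjective.

**Theorem 4** *Let $U\subset X$ be open, and let $F:U\to Y$ have at $x_0\in U$ a compact strict pre-derivative consisting of Fredholm operators of index zero. Let $P:U\to Y$ be continuous with relatively compact range. If $F+P$ is injective, then it maps some open neighborhood of $x_0$ homeomorphically onto an open subset of $Y$.*

For $F=I$ this is the classical invariance of domain of Schauder and Leray [7, Sect. 8]. For continuously differentiable Fredholm mappings $F$, see Calamai [2].

The next example shows that a small measure of non-compactness is no substitute for our assumptions. The one after it shows that the operator in (2) has to vary with the scale.

*Example 2* Let $X=Y$ be the $\ell_1$-sum of countably many copies of $\ell_1$, and let $F(h_1,h_2,\dots)=(0,h_1,h_2,\dots)$. The range of this isometry has infinite codimension. Fix $N\ge3$. For $j=1,\dots,N$, cut $\mathbb N$ into intervals with the right end points $j,j+N,j+2N,\dots$, and let $T_j$ shift the coordinates cyclically to the right within each interval. Each $T_j$ is a surjective isometry, and
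$$\|(F-T_j)h\|\le2\sum_{i\equiv j\ (\mathrm{mod}\ N)}\|h_i\|.$$
Hence $\{T_1,\dots,T_N\}$ approximates $F$ with the error $2/N$. So $\delta$ in Theorems 1 and 2 cannot be chosen independently of $N_1$.

Adding operators of rank one, we see that $\bigcup_jB(T_j,2/N)$ approximates $F$ with the error $0$. This bunch has measure of non-compactness at most $2/N$, and consists of isomorphisms which are open with the rate $1-2/N$. Yet the conclusions of Theorems 2 and 4 fail.

*Example 3* Let $X=Y$ be an infinite-dimensional complex Banach space, regarded as a real one, and let $K=\frac12B_X$. Put $\theta(s)=\log\log(1/s)$, $F(0)=0$, and $F(x)=e^{i\theta(\|x\|)}x$ for $x\ne0$. If $u,v\in K$, $u\neq0$, and $\|v\|\le\|u\|$, then
$$\big\|F(u)-F(v)-e^{i\theta(\|u\|)}(u-v)\big\|\le\frac{\|u-v\|}{\log(1/\|u\|)}.$$
Thus $\{e^{i\alpha}I:\alpha\in\mathbb R\}$ is a strict pre-derivative at $0$, and Theorems 2–4 apply. Both $I$ and $-I$ are tangent mappings. Hence $F$ is not a compact perturbation of a mapping strictly differentiable at $0$. Moreover, by Theorem 3(i), every compact *convex* strict pre-derivative of $F$ at $0$ contains a compact operator, so Theorem A cannot be applied to it.

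*Proof of Theorem 1* Let $\mathcal N$ be an $\varepsilon$-net with $N_1$ elements, and put $L=N_2^3+1$. Call $A\in\mathcal N-\mathcal N$ *large* if $A(K)$ contains $L$ points with mutual distances greater than $3\varepsilon$, and *small* otherwise. If $A$ is small, then a maximal such separated set $Z_A\subset A(K)$ has at most $N_2^3$ points, and $A(K)\subset Z_A+3\varepsilon B_Y$. Let $Z$ be the union of these sets.

For $S,T\in\mathcal T$, the operator $S-T$ lies within $2\varepsilon$ of some $A\in\mathcal N-\mathcal N$. If this $A$ is small, then the inclusion in (1) holds, because $K-K\subset B_X$. We therefore have to keep $S-T$ away from the large operators.

Let $f$ be as in the statement. For any $u,v\in K$ choose $\tau(u,v)\in\mathcal S$ such that
$$\|f(u)-f(v)-\tau(u,v)(u-v)\|\le2\delta.\tag{6}$$
Note that $4\delta\le\varepsilon$. If there is no large operator, take any $T\in\mathcal S$ and $S=\tau(u,v)$. Otherwise, list the large operators as $A_1,\dots,A_m$, where $m\le N_1^2$. For each $i$ choose $x^i_1,\dots,x^i_L\in K$ such that
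$$\|A_i(x^i_k-x^i_l)\|>3\varepsilon\quad\text{whenever}\quad k\ne l.\tag{7}$$
Put $\eta=\varepsilon/M$. For $\mathbf j=(j_1,\dots,j_m)\in\{1,\dots,L\}^m$ and $u\in K$ define the following points of $K$:
$$w_{\mathbf j}=\frac1m\sum_{i=1}^mx^i_{j_i},\qquad u_{\mathbf j}=(1-\eta)u+\eta w_{\mathbf j}.$$
Fix $a\in K$. There are $T\in\mathcal S$ and a set $J_0$ of at least $L^m/N_2$ indices such that $\tau(a_{\mathbf j},a)=T$ for all $\mathbf j\in J_0$. We claim that this $T$ works.

Let $u,v\in K$. There are $S,R\in\mathcal S$ and a set $J\subset J_0$ with $|J|\ge L^m/N_2^3>L^{m-1}$ such that $\tau(u_{\mathbf j},v)=S$ and $\tau(u_{\mathbf j},a_{\mathbf j})=R$ for all $\mathbf j\in J$. For such $\mathbf j$, each of the vectors
$$\begin{aligned}
e_1&=f(u_{\mathbf j})-f(v)-S(u_{\mathbf j}-v),\\
e_2&=f(a_{\mathbf j})-f(a)-T(a_{\mathbf j}-a),\\
e_3&=f(u_{\mathbf j})-f(a_{\mathbf j})-(1-\eta)R(u-a)
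\end{aligned}$$
has norm at most $2\delta$. Moreover,
$$e_2+e_3-e_1=\eta(S-T)w_{\mathbf j}+b,$$
where $b$ does not depend on $\mathbf j$.

Fix $i\le m$. As $|J|>L^{m-1}$, two elements of $J$ differ in the $i$-th coordinate only. Subtracting the corresponding identities, we find $k\ne l$ such that
$$\|(S-T)(x^i_k-x^i_l)\|\le12\,\delta m/\eta\le\varepsilon.$$
By (7), $\|S-T-A_i\|>2\varepsilon$. Since $i$ was arbitrary, the inclusion in (1) follows.

Finally, pick $\mathbf j\in J$ and put $S'=\tau(u,u_{\mathbf j})$. Then
$$f(u)-f(v)-S(u-v)=e_1+\big[f(u)-f(u_{\mathbf j})-S'(u-u_{\mathbf j})\big]+(S'-S)(u-u_{\mathbf j}).$$
By (6) and $\|u-u_{\mathbf j}\|\le\eta$, this vector has norm at most $4\delta+M\eta\le2\varepsilon$. □

We record the iteration of Lyusternik and Graves in the form in which we use it.

**Lemma 1** *Let either $\Gamma$ be a complete metric space and $V(z,t)=B(z,t)$, or $\Gamma=K$ and $V(z,t)=K(z,t)$. Let $\bar z\in\Gamma$, $\rho\in(0,1]$, and $0<\beta<r$. Let $g$ be a continuous mapping from $B(\bar z,3\rho)\subset\Gamma$ into a Banach space $W$ such that*
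$$B(g(z),rt)\subset g(V(z,t))+\beta tB_W\quad\text{whenever}\quad z\in B(\bar z,2\rho),\ t\in(0,\rho].$$
*Then $B(g(z),(r-\beta)t)\subset g(V(z,t))$ whenever $z\in B(\bar z,\rho)$ and $t\in(0,\rho]$.*

*Proof* In both cases $V(z,t)$ is a closed subset of $B(z,t)$ containing $z$. Also, $V(z',t)\subset V(z,s+t)$ if $z'\in V(z,s)$ and $s+t\le1$. Let $\|y-g(z)\|\le(r-\beta)t$, and put $t_j=(1-\beta/r)(\beta/r)^jt$. Starting from $z_0=z$, the assumption yields points $z_{j+1}\in V(z_j,t_j)$ with $\|y-g(z_j)\|\le rt_j$ for all $j\geq0$. As $\sum_jt_j=t$, they stay in $V(z,t)$ and converge to a point which $g$ maps to $y$. □

*Proof of Theorem 2* Let $E$ be the subspace in (2), constructed for $K$ in case (a) and for $\frac12B_X$ in case (b). Let $Q:Y\to W:=Y/E$ be the quotient mapping. Since $E$ is finite-dimensional, $Q(B_Y)=B_W$.

(a) For $x\in K$ close to $x_0$ we have $T(K-x)\supset(r-10\varepsilon)B_Y$ for all $T\in\mathcal T$. For small $t$, let $T$ satisfy (2) on $K(x,t)$. If $\|y\|\le(r-10\varepsilon)t$, then $y=T(u-x)$ for some $u\in K(x,t)$, and
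$$\|Q(F(u)-F(x)-y)\|\le10\,\varepsilon t.$$
Lemma 1, applied to $Q\circ F$, gives the assertion, because $r-20\varepsilon=c$.

(b) Put $\gamma=r+\max_{T\in\mathcal S}\|T\|$. Equip $\Gamma=\operatorname{gph}\Phi$ with the complete metric $\max\{\|x-x'\|,\|z-z'\|/\gamma\}$, and let $g(x,z)=Q(F(x)+z)$. As $\mathcal S$ is finite, the mappings $T+\Phi$, $T\in\mathcal S$, are open on common neighborhoods.

Let $(x,z)\in\Gamma$ be close to $(x_0,z_0)$, let $t$ be small, and let $T\in\mathcal S$ satisfy (2) on $B(x,t)=x+2t\cdot\frac12B_X$. Given $y\in rtB_Y$, find $(x',z')\in\Gamma$ with $\|x'-x\|\le t$ and $Tx'+z'=Tx+z+y$. Then $\|z'-z\|\le\gamma t$, and
$$\|g(x',z')-g(x,z)-Qy\|=\|Q(F(x')-F(x)-T(x'-x))\|\le20\,\varepsilon t.$$
Lemma 1 applies again. □

*Proof of Theorem 3* We may assume that $x_0=0$.

(i) Fix $\lambda\in\mathbb N$. For large $n$ define
$$f_n(k)=\frac{F(x_n+\lambda t_n(k-x_n))-F(x_n)}{\lambda t_n},\qquad k\in K.$$
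The bunch $\mathcal T$ approximates $f_n$ on $K$ with errors tending to $0$. As $f_n(x_n)=0$, we have $f_n(0)\to0$.

For $A\in\mathcal L(X,Y)$, let $\nu(A)$ be the infimum of those $s$ for which $A(K-K)$ is covered by finitely many balls of radius $s$. This is a seminorm with $\nu(A)\le\|A\|$, and $[T]=\{S\in\mathcal T:\nu(S-T)=0\}$. In particular, each class $[T]$ is compact.

Theorem 1 provides $\varepsilon_n\to0$ and $T_n\in\mathcal T$ with the following property, for large $n$. For any $u,v\in K$ some $S\in\mathcal T$ satisfies
$$\|f_n(u)-f_n(v)-S(u-v)\|\le2\varepsilon_n\quad\text{and}\quad\nu(S-T_n)\le8\varepsilon_n.$$
Pass to a subsequence such that $T_n\to T$. If $S_n\in\mathcal T$ and $\nu(S_n-T_n)\to0$, then all cluster points of $(S_n)$ lie in $[T]$. By the compactness of $\mathcal T$, there are therefore $\alpha_n\to0$ such that
$$\operatorname{dist}\big(f_n(u)-f_n(v),\,[T]\,(u-v)\big)\le\alpha_n\quad\text{whenever}\quad u,v\in K.\tag{8}$$

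Consider the seminorm $q(h)=\max_{S\in[T]}\|(S-T)h\|$. Using finite nets in $[T]$, we see that $K$ is totally bounded with respect to $q$, and that
$$\bigcup_{S\in[T]}(S-T)(K)\quad\text{is relatively compact.}\tag{9}$$
By (8), the mappings $g_n=f_n-T$ satisfy
$$\|g_n(u)-g_n(v)\|\le q(u-v)+\alpha_n,$$
and the sequence $(g_n(u))$ is relatively compact for each $u\in K$. Choose a subsequence which converges at all points of a countable $q$-dense subset of $K$. By the last inequality, it is uniformly Cauchy on $K$. Thus a subsequence of $(f_n)$ converges uniformly to some $f^\lambda:K\to Y$. We have $f^\lambda(0)=0$, and $f^\lambda(u)-f^\lambda(v)\in[T]\,(u-v)$ by (8). Write $T^\lambda$ for this $T$.

A diagonal subsequence works for all $\lambda\in\mathbb N$. Let $0<\mu\le\lambda$, $k\in K$, and $k'=\mu k/\lambda\in K$. The points $x_n+\mu t_n(k-x_n)$ and $x_n+\lambda t_n(k'-x_n)$ differ by $(\lambda-\mu)t_nx_n=o(t_n)$. As $F$ is Lipschitz near $0$, the formula $f(\lambda k)=\lambda f^\lambda(k)$ consistently defines a mapping on $C$, and (3) holds for all positive parameters.

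By (9), $f-T^\lambda$ has relatively compact range on $\lambda K\supset K$. Hence $[T^\lambda]=[T^1]$ for all $\lambda$, and (5) follows. If a tangent mapping is given in advance, we apply this argument to a sequence defining it.

(ii) Suppose that all tangent mappings are surjective. We claim that there is $n\in\mathbb N$ such that
$$B(F(x),t)\subset F(K(x,nt))+\tfrac t2B_Y\quad\text{whenever}\quad x\in K,\ \|x\|\le\tfrac1n,\ 0<t\le\tfrac1n.$$
By Lemma 1, the claim implies that $F$ is open along $K$. If it fails, there are $x_n\to0$ in $K$, $t_n\in(0,1/n]$, and $y_n\in B_Y$ such that
$$\|F(u)-F(x_n)-t_ny_n\|>t_n/2\quad\text{for each}\quad u\in K(x_n,nt_n).\tag{10}$$
From now on, $n$ runs through suitable subsequences. Let $f$ be a tangent mapping along $(x_n,t_n)$, and let $T$ be as in (i).

As in the proof of the Robinson–Ursescu theorem, Baire's theorem yields a ball $B(y_0,s)\subset\overline{f(\lambda K)}$ for some $\lambda$ and $s>0$. Put $\mu=\lambda/s$. Since $f-T$ has relatively compact range on $\lambda K$ and on $\mu K$, there are compact sets $Z_1,Z_2\subset Y$ such that
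$$B_Y\subset\overline{T(\mu K)}+Z_1\subset\overline{f(\mu K)}+Z_2.$$
Hence we can find $k_n\in K$ such that $y_n-f(\mu k_n)$ converges, say to $e$. Put $x_n'=x_n+\mu t_n(k_n-x_n)$, and let $f'$ be a tangent mapping along $(x_n',t_n)$. It is surjective, so $e=f'(\mu'k')$ for some $\mu'>0$ and $k'\in K$. Then
$$u_n:=x_n'+\mu't_n(k'-x_n')\in K\big(x_n,(\mu+\mu')t_n\big).$$
The uniform convergence in (3) gives
$$\frac{F(u_n)-F(x_n)}{t_n}=f(\mu k_n)+e+o(1)=y_n+o(1).$$
This contradicts (10), and the claim is proved.

Conversely, let $F$ be open along $K$ with a constant $c$, and let $f$ be the tangent mapping along some $(x_n,t_n)$. Take $h=\lambda k\in C$, $s>0$, and $y\in csB_Y$. Put $x_n'=x_n+\lambda t_n(k-x_n)$. For large $n$ there is $k_n\in K$ such that
$$F\big(x_n'+st_n(k_n-x_n')\big)=F(x_n')+t_ny.$$
The argument on the left differs by $o(t_n)$ from $x_n+(\lambda+s)t_n(k_n''-x_n)$, where $k_n''=(\lambda k+sk_n)/(\lambda+s)\in K$. By (3), $f(h+sk_n)\to f(h)+y$. Thus
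$$B(f(h),cs)\subset\overline{f(h+sK)}\quad\text{whenever}\quad h\in C,\ s>0.$$
Given any $y\in Y$, choose $s>0$ with $\|y\|\le cs$. Starting from $h_0=0$, we find $h_{j+1}\in h_j+2^{-j}sK$ such that $\|y-f(h_j)\|\le2^{-j}cs$ for all $j$. These points converge in $2sK$. As $f$ is Lipschitz by (5), it maps their limit to $y$. □

We shall twice use the following consequence of Borsuk's theorem for the Leray–Schauder degree [7, Sect. 8].

**Theorem B** *Let $D$ be a closed ball centered at the origin of a Banach space $W$. Let $(s,w)\mapsto H_s(w)$ be a continuous mapping from $[0,1]\times D$ into $W$ such that $(s,w)\mapsto H_s(w)-w$ has relatively compact range. Suppose that no $H_s$ vanishes at a point of $\partial D$, and that $H_1$ is odd. Then $\alpha:=\inf_{\partial D}\|H_0\|>0$, and $H_0(D)$ contains every point of norm less than $\alpha$.*

*Proof of Theorem 4* Let $\mathcal T$ be the given pre-derivative. Each $T\in\mathcal T$ is surjective modulo a finite-dimensional subspace. This property persists under small perturbations, with the same subspace and a uniform constant. By compactness, there are $r>0$ and a finite-dimensional $E\subset Y$ such that the quotient mapping $Q:Y\to Y/E$ satisfies
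$$QT(B_X)\supset rB_{Y/E}\quad\text{for each}\quad T\in\mathcal T.\tag{11}$$
This remains true, with the same $r$, for any larger finite-dimensional subspace. Enlarge $E$ by the subspace from (2), constructed for $\frac12B_X$ and $\varepsilon=r/160$. We obtain an open ball $U_0\subset U$ centered at $x_0$ on which $F$ is Lipschitz, and for every ball $B(u,s)\subset U_0$ an operator $T_{u,s}\in\mathcal T$ such that
$$\|Q(F(u+k)-F(u)-T_{u,s}k)\|\le rs/8\quad\text{whenever}\quad\|k\|\le s.\tag{12}$$

Put $G=F+P$ and fix a ball $B(x,2t)\subset U_0$. It suffices to prove that $G(x)$ is an interior point of $G(B(x,2t))$. Put
$$T=T_{x,t},\qquad D=tB_X,\qquad w(h)=Q(F(x)+Th)\quad\text{for }h\in D.$$
We claim that there is a continuous $\Pi:D\to X$ such that
$$\Pi(0)=x,\qquad\|\Pi(h)-x-h\|\le t/4,\qquad QF(\Pi(h))=w(h)\quad\text{for all }h\in D.\tag{13}$$

Let $t_j=2^{-j}t/8$. We construct continuous mappings $\Pi_j:D\to X$, $j\ge0$, such that for all $h\in D$
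$$\Pi_j(0)=x,\qquad\|QF(\Pi_j(h))-w(h)\|\le rt_j,\qquad\|\Pi_{j+1}(h)-\Pi_j(h)\|\le t_j.$$
By (12), we may start with $\Pi_0(h)=x+h$. Suppose that $\Pi_j$ has been found. For $a\in D$, use (11) to choose $k_a\in t_jB_X$ with
$$QT_{\Pi_j(a),t_j}k_a=w(a)-QF(\Pi_j(a)),$$
taking $k_0=0$. By (12) and continuity, $a$ has an open neighborhood $O_a$ in $D$ such that
$$\|QF(\Pi_j(h)+k_a)-w(h)\|<rt_j/4\quad\text{for each}\quad h\in O_a.$$
We arrange that $0\notin O_a$ for $a\ne0$. As in the proof of Michael's selection theorem, take a locally finite partition of unity $(\varphi_a)$ subordinate to $(O_a)$, and put
$$k(h)=\sum_a\varphi_a(h)k_a,\qquad\Pi_{j+1}(h)=\Pi_j(h)+k(h).$$
For fixed $h$, the mapping $k\mapsto QF(\Pi_j(h)+k)-w(h)$ lies within $rt_j/8$ of an affine mapping on $t_jB_X$, by (12). Its value at the convex combination $k(h)$ therefore has norm at most $(\frac14+\frac18+\frac18)rt_j=rt_{j+1}$. This completes the induction. The uniform limit of $(\Pi_j)$ satisfies (13).

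Since $T$ has index zero, there is an isomorphism $J$ of $X$ onto $Y$ such that $J-T$ has finite rank. Define
$$H(h)=J^{-1}\big(G(\Pi(h))-G(x)\big),\qquad h\in D.$$
By (13), the vectors $F(\Pi(h))-F(x)-Th$ form a bounded subset of $E$. Hence $H-I$ has relatively compact range, and $H(0)=0$. If $\|h-h'\|=t$, then $\Pi(h)\ne\Pi(h')$ by (13), so $H(h)\ne H(h')$ by the injectivity of $G$. Theorem B thus applies to the classical homotopy
$$H_s(h)=H\big((1-\tfrac s2)h\big)-H\big(-\tfrac s2h\big).$$
It shows that $H(D)$ is a neighborhood of $0$. As $\Pi(D)\subset B(x,2t)$, the theorem is proved. □

We now give conditions on the bunch alone under which the defect in Theorem 2 disappears. They concern each class $[T]$ separately, and the second one involves no convex hull.

**Corollary 1** *Let a compact bunch $\mathcal T$ be a strict pre-derivative of $F:K\to Y$ at $x_0\in K$. Suppose that each $T\in\mathcal T$ satisfies one of the following conditions.*

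(a) *There is $r>0$ such that $S(K-x_0)\supset rB_Y$ for each $S$ in the closed convex hull of $[T]$.*

(b) *There are $r,c>0$ and a continuous $g:B_Y\to K-x_0$ such that $y\mapsto Tg(y)-ry$ has relatively compact range and*
$$\big\|S\big(g(y)-sg(-y)\big)\big\|\ge c\quad\text{whenever}\quad S\in[T],\ \|y\|=1,\ s\in[0,1].$$

*Then $F$ is open along $K$ around $x_0$.*

*Proof* Assume that $x_0=0$. Let $f$ be a tangent mapping, and let $T$ satisfy (5). For each $\lambda>0$, the mapping $f_\lambda(h)=f(\lambda h)/\lambda$ also satisfies (5) and vanishes at $0$. By Theorem 3(ii), it is enough to find a ball centered at $0$ which lies in all the sets $f_\lambda(K)$.

In case (a), Theorem A gives $f_\lambda(K)\supset\frac r2B_Y$. In case (b), put
$$H_s(y)=\frac{f_\lambda(g(y))-f_\lambda(sg(-y))}{(1+s)r},\qquad y\in B_Y,\ s\in[0,1].$$
By (9) and the first requirement in (b), the vectors $H_s(y)-y$ form a relatively compact set. By (5), the numerator has norm at least $c$ when $\|y\|=1$. As $H_1$ is odd and $H_0=f_\lambda\circ g/r$, Theorem B gives $f_\lambda(K)\supset\frac c2B_Y$. □

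In particular, the assertion of [6, Corollary 1] is true for compact bunches whose classes are singletons, as in Example 3.

If $Y$ is a finite-dimensional Euclidean space, then $[T]=\mathcal T$, the first requirement in (b) is automatic, and (a) implies (b). Indeed, the minimax theorem and a partition of unity then yield $g$ with $\langle y,Sg(y)\rangle\ge r/2$ for all $S\in\mathcal T$ and all unit vectors $y$. In this setting, (b) survives when the bunch is composed with all orthogonal transformations of $Y$, although the convex hull then contains the zero operator.

Finally, the class of mappings treated here can be described without any reference to linear operators.

**Corollary 2** *Let $F$ be Lipschitz on a neighborhood of $x_0$ in $X$. Then $F$ has a compact strict pre-derivative at $x_0$ if and only if every sequence of quotients (4), with $x_n\to x_0$ and $t_n\to0+$, has a subsequence converging uniformly on bounded sets. In this case, the closed convex hull of the linear tangent mappings is such a pre-derivative.*

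*Proof* Necessity is Theorem 3(i) for $K=B(x_0,\frac12)$.

For sufficiency, let $\mathcal F$ be the set of all tangent mappings, with the metrizable topology of uniform convergence on bounded sets. Given $f_n\in\mathcal F$, choose $x_n,t_n$ with $\|x_n-x_0\|+t_n\le1/n$ such that the quotient (4) is within $1/n$ of $f_n$ on $nB_X$. The assumption then shows that $\mathcal F$ is compact. Replacing $(x_n,t_n)$ by $(x_n+t_nu,st_n)$, we see that together with $f$ the set $\mathcal F$ contains
$$f_{u,s}=\big(f(u+s\,\cdot)-f(u)\big)/s\quad\text{for all}\quad u\in X,\ s>0.$$

Let $f\in\mathcal F$, $h\in X$, $y^*\in Y^*$, and $\alpha<y^*(f(h))$. We claim that some linear $g\in\mathcal F$ satisfies $y^*(g(h))\ge\alpha$. We use finite-dimensional restrictions, as in the construction of generalized Jacobians in [15]. Take a finite-dimensional subspace $V\ni h$ of $X$ and a finite set $\Lambda\subset Y^*$ containing $y^*$. By the theorems of Rademacher and Fubini, there is $u\in V$ at which all functions $\ell\circ f|_V$, $\ell\in\Lambda$, are differentiable and the derivative of $y^*\circ f$ in the direction $h$ is at least $\alpha$.

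For any cluster point $g$ of $f_{u,s}$ as $s\to0+$, the functions $\ell\circ g|_V$, $\ell\in\Lambda$, are linear, and $y^*(g(h))\ge\alpha$. As $V$ and $\Lambda$ vary, these conditions define closed subsets of $\mathcal F$ with the finite intersection property. A point of their intersection proves the claim.

The linear members of $\mathcal F$ thus form a non-empty norm compact set. Its closed convex hull $\mathcal T$ is compact. By the claim and the separation theorem, $f(h)\in\mathcal Th$ for all $f\in\mathcal F$ and $h\in X$. If $\mathcal T$ were not a strict pre-derivative, there would be $\delta>0$, $x_n\to x_0$, $t_n\to0+$, and unit vectors $h_n$ such that the quotient (4) at $h_n$ has distance greater than $\delta$ from $\mathcal Th_n$. This is impossible along a subsequence converging uniformly on $B_X$. □

We do not claim that the exponents in Theorem 1 are optimal. For a fixed small ratio $\varepsilon/M$, the theorem admits errors of order $N_1^{-2}$, while Example 2 shows that one cannot go beyond the order $N_1^{-1}$. The conditions in Corollary 1 are only proved to be sufficient. The exact criterion, Theorem 3(ii), uses the tangent mappings of $F$ and not just the bunch.
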